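# An Exponential Lower Bound for Balanced Combined Phase I-Phase II Algorithms with Least-Squares Dual Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study combined Phase I-Phase II algorithms that keep the objective gap below $\beta$ times the infeasibility and take their lower bounds from least-squares dual estimates at earlier iterates. The primal moves are otherwise arbitrary. We construct linear programs with $n$ variables and input length $L=2^{\Theta(n)}$ on which every such algorithm needs $2^{\Omega(n)}$ iterations, when started at the analytic center with the trivial lower bound and $\beta=4n$. From the same primal point, a known path-following algorithm solves the big $\mathcal M$ problem in $O(n^{3/2}\log n)$ iterations for every sufficiently large $\mathcal M$. For constant $\beta$, a variant of the construction forces $\Omega(L)$ iterations, which is tight for this class. We also show that the $O(\sqrt nL)$ theorem in a 1992 manuscript of Ye fails as stated.

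**Key words:** Linear programming, Phase I and Phase II, big $\mathcal M$ method, lower bound.

**Abbreviated title:** A lower bound for combined Phase I-Phase II algorithms

## 1. Introduction

An interior-point algorithm for linear programming (LP) that has no feasible starting point usually introduces an artificial variable. The big $\mathcal M$ method gives this variable a large cost, which must be guessed. The combined Phase I-Phase II methods of de Ghellinck and Vial [7], Anstreicher [4,5], Fraley [9] and Todd [15] avoid the guess by pursuing feasibility and optimality together. Anstreicher's methods maintain a lower bound on the optimal value, and keep the excess of the objective over this bound below a multiple of the infeasibility. We call such methods *balanced*. Freund [10] lets the user choose the multiple.

Ye [17] proposed a balanced method intended to improve the iteration bound from $O(nL)$ to $O(\sqrt nL)$. One motivation was that an overlarge $\mathcal M$ slows an algorithm down. Ye, Todd and Mizuno [18] later obtained $O(\sqrt nL)$ without a big $\mathcal M$ through a self-dual embedding.

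Lower bounds of two kinds are relevant here. The first kind treats specified search directions; examples are the polynomial bounds of Powell [13] and of Todd and Ye [16]. The second kind is exponential in $n$. It is due to Allamigeon et al. [1], and was extended to all self-concordant barriers by Allamigeon, Gaubert and Vandame [3] and to Markov decision processes by Kaul and Végh [12]. These results, the closest to ours, require the trajectory to stay near a central path that bends many times. A balanced algorithm with a line search need not stay near any path.

This leaves a question: can better directions, step lengths or potential functions make the iteration count of a balanced algorithm polynomial in $n$ alone? We show that they cannot, as long as the lower bounds come from least-squares dual estimates. Specifically, for a suitable family of programs and the trivial initial bound:

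1. every such algorithm needs $2^{\Omega(n)}$ iterations when the balance multiple is $4n$, even if an oracle chooses its primal iterates;
2. on the same programs, the algorithm of [2] solves the big $\mathcal M$ problem in $O(n^{3/2}\log n)$ iterations, uniformly for all large $\mathcal M$;
3. with duplicated variables and a constant multiple, $\Omega(L)$ iterations are needed, and oracle-chosen iterates achieve $O(L)$.

Thus balance itself can cost an exponential factor. As in [1,3,12], the data have exponentially many digits. In Section 4 we also show that the two inequalities claimed for the iterates in [17] are incompatible with convergence. Our lower bound uses only the balance inequality, so it also applies to any repair that retains balance and least-squares bounds.

The construction uses reflections in the manner of Ben-Tal and Nemirovski [6] and Kaibel and Pashkovich [11], applied to a hyperbola. Repeatedly squared coefficients occur in [1], and their connection with the square-root function is explicit in [12]. The use of redundant constraints follows Deza, Nematollahi and Terlaky [8]. The new ingredients are a limit on what a dual estimate can certify at *any* balanced point, and a set of penalized slacks that straighten the big $\mathcal M$ path without helping a balanced algorithm.

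## 2. Balanced Combined Phase I-Phase II Algorithms

Let $P=\{x\in R^n: Ax=b,\ x\ge0\}$. Suppose that $P$ contains a positive vector and that the infeasibility $c_1^Tx$ is nonnegative on $P$. The Phase I, Phase II and big $\mathcal M$ problems are

$$
\begin{array}{lll}
\text{(LP1)}&\text{minimize } c_1^Tx&\text{subject to } x\in P,\\
\text{(LP2)}&\text{minimize } c_2^Tx&\text{subject to } x\in P,\ c_1^Tx=0,\\
\text{(LPM)}&\text{minimize } (c_2+\mathcal Mc_1)^Tx&\text{subject to } x\in P.
\end{array}
$$

Write $z^*$ for the optimal value of (LP2). Its dual is

$$
\text{(LD2)}\qquad\text{maximize } b^Ty\quad\text{subject to}\quad s=c_2+\lambda c_1-A^Ty\ge0 .
$$

Let $x\in P$ be positive and let $W\ge1$. We call a feasible solution of (LD2) *$W$-local at $x$* if there are a real number $\mu$, a vector $d$ with $Ad=0$, and weights $\sigma_i,\sigma_i'\in[1,W]$ such that

$$
x_is_i=\mu\sigma_i+\sigma_i'\,d_i/x_i\qquad(i=1,\dots,n). \tag{2.1}
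$$

Write $X=\operatorname{diag}(x)$, $e$ for the vector of ones, and $P_{AX}$ for the projection onto the null space of $AX$. The least-squares dual estimates at $x$ are given by

$$
Xs=\mu e+P_{AX}\big(X(c_2+\lambda c_1)-\mu e\big).
$$

Every nonnegative one is $1$-local. This includes the best choice of $(\lambda,\mu)$, which is found by a two-dimensional program of the kind used in [9,15]. Taking $W>1$ also admits the estimates of weighted logarithmic barriers.

A *$(\beta,W)$-run*, where $\beta\ge0$, is a sequence of points $x^k\in P$ and numbers $z^k$, with $z^0\le z^*$, that obeys two rules.

**(R1)** $c_2^Tx^k-z^k\le\beta\,c_1^Tx^k$ for every $k$.

**(R2)** Either $z^k\le z^0$, or $z^k\le b^Ty$ for a solution of (LD2) that is $W$-local at one of $x^0,\dots,x^{k-1}$.

Inequalities (2.4) and (2.5) of [17] say that the ratio of gap to infeasibility never increases while the gap is positive, and that a nonpositive gap stays nonpositive. They imply (R1) with

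$$
\beta=\max\{0,\ (c_2^Tx^0-z^0)/c_1^Tx^0\}. \tag{2.2}
$$

Anstreicher's direction has this property for every potential parameter and every step length that keeps the iterate positive [17, Lemma 3.1].

Nothing else is assumed about the choice of $x^{k+1}$. The rules do exclude an algorithm that gives up balance to begin a separate Phase II, and one that obtains bounds by other means, such as identifying a basis.

## 3. Construction and Analysis of the Example

Fix integers $r\ge2$, $\ell\ge1$ and $K\ge r+1$. Put

$$
H_j=2^{2^j-1},\qquad R_j=2H_{j-1},\qquad H=H_r,\qquad \epsilon=H^{-2},
$$

so that $H_0=1$ and $H_j=R_jH_{j-1}$.

**The program.** All variables are nonnegative. Level $0$ consists of $p_0,q_0$ and the equation $p_0=q_0$; we write $u$ for $p_0$. For $1\le j\le r$, abbreviate

$$
V_j=p_{j-1}/R_j,\qquad T_j=R_jq_{j-1}.
$$

Level $j$ consists of $p_j,q_j,f_j,g_j,w_j$ and the equations

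$$
p_j+f_j+w_j=T_j,\qquad q_j+g_j+w_j=T_j,\qquad p_j+q_j+w_j=T_j+V_j. \tag{3.1}
$$

Each $p_j$ and $q_j$, for $0\le j\le r$, is present in $\ell$ copies. The extra copies belong to the same level and occur only in equations that set them equal to the original.

There are two more variables, $w_0$ and the artificial variable $t$, and three more equations:

$$
Hq_r=1,\qquad w_0+K\sum_{j=1}^r w_j=1,\qquad p_r/H-2\epsilon u-t=0. \tag{3.2}
$$

The objectives are

$$
c_1^Tx=t,\qquad c_2^Tx=K\sum_{j=1}^r w_j-u .
$$

Thus $n=2\ell(r+1)+3r+2$. Below, sums over $w_j$ never include $w_0$.

**Lemma 3.1.**

(a) Nonnegative solutions of the level equations satisfy, for $j\ge1$,
$$u/H_j\le V_j\le p_j,q_j\le T_j\le H_ju\qquad\text{and}\qquad T_j\ge2u.$$

(b) Levels $0,\dots,j$ have a nonnegative solution with $u=1$, $w_1=\dots=w_j=0$ and $(p_j,q_j)=(1/H_j,H_j)$. The same holds with $(p_j,q_j)=(H_j,1/H_j)$.

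(c) If $x\in P$ satisfies
$$w_j\le u/(r+1)\qquad(1\le j\le r), \tag{3.3}$$
then $t\ge u^2/2-2\epsilon u$.

*Proof.* By (3.1), $p_j=V_j+g_j$ and $q_j=V_j+f_j$. Part (a) follows by induction from $p_0=q_0=u$.

For (b), the pair $(p_{j-1},q_{j-1})=(1/H_{j-1},H_{j-1})$ gives $(V_j,T_j)=(1/H_j,H_j)$. We may then take $(p_j,q_j)$ to be $(V_j,T_j)$ or $(T_j,V_j)$.

For (c), expanding $(p_j-V_j)(q_j-V_j)\ge0$ gives

$$
p_jq_j\ge V_j(T_j-w_j)\ge\Big(1-\frac1{2(r+1)}\Big)p_{j-1}q_{j-1}.
$$

Hence $p_r/H=p_rq_r\ge u^2/2$. $\square$

In particular, $P$ is bounded, and on $P$ we have

$$
t\le u\le1,\qquad -1\le c_2^Tx\le1. \tag{3.4}
$$

We call $-1$ the *trivial lower bound*.

The level equations telescope to

$$
H_jp_j=u+\sum_{i=1}^jH_ig_i,\qquad \frac{q_j}{H_j}=u-\sum_{i=1}^j\frac{g_i+w_i}{H_i}. \tag{3.5}
$$

At $j=r$ the left sides equal $t/\epsilon+2u$ and $\epsilon$. Eliminating $g_1$ gives

$$
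\frac34u=\epsilon+\frac t{4\epsilon}-\sum_{j=2}^r\Big(\frac14-\frac1{H_j^2}\Big)H_jg_j+\sum_{j=1}^r\frac{w_j}{H_j}. \tag{3.6}
$$

So the $2r$ variables $t,g_2,\dots,g_r,w_1,\dots,w_r$ determine all the others. There are $n-2r$ equations, so $A$ has full row rank.

We shall use three points of $P$.

* The point $x^*$ has these $2r$ variables equal to zero. It has $u=4\epsilon/3$, $g_1=2\epsilon/3$ and $w_0=1$. For $j\ge1$ it has $p_j=8\epsilon/(3H_j)$, $q_j=\epsilon H_j$ and $f_j\ge q_j/2$. By (3.6) it solves (LP2), and $z^*=-4\epsilon/3$.

* The point $\bar x$ has $u=1$, $w_1=\dots=w_r=0$, $(p_j,q_j)=(1/H_j,H_j)$ for $j<r$, and $(p_r,q_r)=(H,1/H)$. Here $t=1-2\epsilon$ and $c_2^T\bar x=-1$.

* To define $\hat x$, first solve the level equations with $p_j=q_j=(1+j/r)/H_j$. This gives $f_j=g_j=1/(rH_j)$ and $1\le w_j\le4$. The level variables of $\hat x$ are $1/(8rK)$ times this solution plus $1-1/(4rK)$ times those of $x^*$. Then (3.2) holds with $t=0$ and $w_0\ge1/2$, and $c_2^T\hat x\le1/2$.

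Every coordinate of $\hat x$ other than $t$ is positive. Thus the underlying LP is strictly feasible, and $(\bar x+\hat x)/2$ is a positive point of $P$.

**The dual solutions.** Fix a feasible solution of (LD2). Naming the components of $-y$, we have for every $x\in R^n$

$$
\begin{aligned}
s^Tx={}&c_2^Tx+\lambda t+\zeta'Hq_r+\zeta''\Big(w_0+K\sum_jw_j\Big)+\nu(p_r/H-2\epsilon u-t)\\
&+\sum_{j=1}^r\Big[\alpha_j(p_j+f_j+w_j-T_j)+\alpha_j'(q_j+g_j+w_j-T_j)+\bar\pi_j(T_j+V_j-p_j-q_j-w_j)\Big]+\cdots .
\end{aligned}
$$

The omitted terms are multiples of $p_0-q_0$ and of differences between copies. The numbers $\alpha_j,\alpha_j',\zeta''$ are the dual slacks of $f_j,g_j,w_0$, so they are nonnegative. Define

$$
\zeta=\zeta'+\zeta''=-b^Ty,\qquad \omega=1+2\epsilon\nu,\qquad \bar\theta_j=\bar\pi_j-\alpha_j-\alpha_j',
$$

$$
\pi_{j-1}=\bar\pi_j/R_j,\qquad\theta_{j-1}=R_j\bar\theta_j,\qquad \pi_r=\nu/H,\qquad\theta_r=\zeta'H.
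$$

Weak duality gives $\zeta\ge4\epsilon/3$.

For $j\ge1$, the dual slacks of the copies of $p_j$ sum to $\pi_j+\alpha_j-\bar\pi_j$, and those of $q_j$ sum to $\theta_j+\alpha'_j-\bar\pi_j$. Therefore

$$
\bar\pi_j\le\pi_j+\alpha_j,\quad\bar\theta_j\le\pi_j,\qquad\text{and}\qquad\bar\pi_j\le\theta_j+\alpha_j',\quad\bar\theta_j\le\theta_j. \tag{3.7}
$$

Also, on any solution of levels $0,\dots,j$ with $w_1=\dots=w_j=0$,

$$
\sum_{i\text{ in levels }0,\dots,j}s_ix_i=\pi_jp_j+\theta_jq_j-\omega u. \tag{3.8}
$$

Indeed, the terms from the equations of these levels vanish. The remaining terms in their variables come from level $j+1$, from (3.2) and from the objective.

Locality is used only in the next lemma.

**Lemma 3.2.** If the dual solution is $W$-local at $x$ and $\omega\ge0$, then for $1\le j\le r$

$$
\max\{\alpha_jf_j^2,\ \alpha_j'g_j^2\}\le\frac W\ell\,T_j\Big(\bar\pi_j\frac{T_j}{H_j^2}+\bar\theta_jT_j+W\zeta\Big).
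$$

*Proof.* The $\ell$ copies of $q_r$ are fixed by the equations. For them $d_i=0$ and $x_i^*s_i=x_is_i=\mu\sigma_i$. Hence

$$
0\le\ell\mu\le s^Tx^*=z^*+\zeta\le\zeta.
$$

Let $h=d+W\mu x$. Treating the two signs of $d_i$ separately in (2.1), and using $s_i\ge0$, we find

$$
h_i\ge0,\qquad x_i^2s_i\le Wh_i,\qquad h_i/x_i\le x_is_i+W\mu. \tag{3.9}
$$

The vector $h$ satisfies the level equations, because they are homogeneous. By (3.1), its components at $f_j$ and $g_j$ are at most $R_j$ times its component at $q_{j-1}$. Let $Q$ be the sum of the dual slacks of the copies of $q_{j-1}$. Averaging the last inequality of (3.9) over these copies gives

$$
\max\{\alpha_jf_j^2,\ \alpha_j'g_j^2\}\le\frac W\ell\,T_j\,(Qq_{j-1}+W\ell\mu).
$$

Now evaluate (3.8) for level $j-1$ at the solution $(1/H_{j-1},H_{j-1})$ of Lemma 3.1(b). This gives $QH_{j-1}\le\bar\pi_j/H_j+\bar\theta_jH_j$. Multiplying by $q_{j-1}/H_{j-1}=T_j/H_j$ bounds $Qq_{j-1}$ as required. $\square$

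Choose $\eta$, and put $\kappa=1+\eta$, so that

$$
\eta\ge1/r\qquad\text{and}\qquad\ell\eta^3\ge16W^2\kappa^2. \tag{3.10}
$$

**Lemma 3.3.** Suppose that $x$ satisfies (3.3), that the dual solution is $W$-local at $x$, and that $\omega\ge0$. Let $0\le j\le r$ and $E\ge\zeta$. If $\pi_jp_j\le E$, then

$$
\kappa^jp_j\ge H_ju\qquad\text{or}\qquad\omega u\le5\kappa^jE.
$$

The same statement holds with $(\theta_j,q_j)$ in place of $(\pi_j,p_j)$.

*Proof.* We prove both statements together by induction on $j$. For $j=0$ the first alternative holds.

Let $j\ge1$. Relations (3.1), (3.7) and Lemma 3.2 are unchanged when $(p_j,f_j,\alpha_j,\pi_j)$ is exchanged with $(q_j,g_j,\alpha_j',\theta_j)$. It therefore suffices to treat $p_j$. Put $\xi=p_j/T_j$ and $Y=\alpha_jp_j$. By (3.7),

$$
\bar\theta_jp_j\le E,\qquad\bar\pi_jp_j\le E+Y. \tag{3.11}
$$

*Case 1: $\xi\ge1/\kappa$.* Then $\theta_{j-1}q_{j-1}=\bar\theta_jT_j\le\kappa E$. Apply the induction hypothesis to $q_{j-1}$, with $\kappa E$ in place of $E$. Either $\omega u\le5\kappa^jE$, or $\kappa^{j-1}q_{j-1}\ge H_{j-1}u$. In the latter case $\kappa^jp_j\ge\kappa^{j-1}T_j\ge H_ju$.

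*Case 2: $\xi<1/\kappa$.* By (3.3), $T_j\ge2u$ and $\eta\ge1/r$,

$$
\frac{f_j}{T_j}=1-\xi-\frac{w_j}{T_j}\ge\frac\eta\kappa-\frac1{2(r+1)}\ge\frac\eta{2\kappa}.
$$

Lemma 3.1(a) gives $0<T_j/H_j^2\le p_j$. Multiplying the inequality of Lemma 3.2 by $\xi/T_j$ and using (3.11), we get

$$
\frac{\eta^2}{4\kappa^2}\,Y\le\frac W\ell\big(\xi(E+Y)+E+\xi WE\big)\le\frac W\ell\Big(\frac Y\kappa+3WE\Big).
$$

If $Y>\eta E$, the right side is less than $4W^2Y/(\ell\eta)$, which contradicts (3.10). Thus $Y\le\eta E$ and $\bar\pi_jp_j\le\kappa E$. Since $0<V_j\le p_j$, it follows that $\pi_{j-1}p_{j-1}=\bar\pi_jV_j\le\kappa E$.

Apply the induction hypothesis to $p_{j-1}$ with $\kappa E$. We are done unless $\kappa^{j-1}p_{j-1}\ge H_{j-1}u$, and in that case

$$
u\le2\kappa^{j-1}V_j\le2\kappa^{j-1}p_j.
$$

Expression (3.8) for level $j-1$ is nonnegative at the solution $(H_{j-1},1/H_{j-1})$ of Lemma 3.1(b). This says that $\omega\le\bar\pi_j/2+2\bar\theta_j$. Consequently

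$$
\omega u\le2\kappa^{j-1}\omega p_j\le2\kappa^{j-1}(\kappa E/2+2E)\le5\kappa^jE.\qquad\square
$$

**Lemma 3.4.** If $x$ satisfies (3.3), then every dual solution that is $W$-local at $x$ has $b^Ty\le-u/(5\kappa^r)$.

*Proof.* We must show that $u\le5\kappa^r\zeta$. Since $u\le1$, we may assume $\zeta\le1$. Evaluating (3.8) for level $r$ at $\bar x$ gives $(1-2\epsilon)\nu\ge1-\zeta'\ge0$. Hence $\omega\ge1$.

Since $\theta_rq_r=\zeta'\le\zeta$, Lemma 3.3 applies to $q_r$ with $E=\zeta$. Its first alternative gives $u\le\kappa^r\epsilon\le\kappa^r\zeta$, and its second gives $u\le5\kappa^r\zeta$. $\square$

**The big $\mathcal M$ problem.** We use the following case of Theorem 1.4 of Allamigeon, Dadush, Loho, Natura and Végh [2].

> Consider a standard-form LP with $n$ variables and full row rank. Suppose that, for each $i$, the maximum of $x_i$ over the feasible points with optimality gap at most $\delta$ lies between $\psi_i(\delta)$ and $\Lambda\psi_i(\delta)$ for all $\delta\ge0$, where $\psi_i$ is continuous and piecewise linear with at most three pieces. Then their algorithm finds an exact optimal pair in $O(n^{3/2}\log(n\Lambda))$ iterations from any centered pair.

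Here a *centered pair* is a positive primal-dual feasible pair with $\|nXs/(x^Ts)-e\|\le1/6$.

**Lemma 3.5.** For $\mathcal M\ge H^2$, the point $x^*$ is the unique solution of (LPM), and the hypothesis above holds with $\Lambda=O(r^2K)$.

*Proof.* Let $G(x)=c_2^Tx+\mathcal Mt-z^*$. Substituting (3.6) gives $G(x^*)=0$ and, on $P$,

$$
G(x)\ge\frac{\mathcal M}2t+\frac14\sum_{j=2}^rH_jg_j+\frac K2\sum_{j=1}^rw_j. \tag{3.12}
$$

This proves the first assertion. For $\delta\ge0$ put $\tau=\min\{1,\delta/\mathcal M\}$, $\gamma=\min\{1,\delta\}$ and

$$
\psi(\delta)=x^*+\frac\tau4(\bar x-x^*)+\frac\gamma4(\hat x-x^*).
$$

This curve has three pieces and lies in $P$. Since $G(\bar x)\le\mathcal M$ and $G(\hat x)\le1$, we have $G(\psi(\delta))\le\delta$. Moreover $4\psi(\delta)\ge x^*+\tau\bar x+\gamma\hat x$.

Now let $x\in P$ have $G(x)\le\delta$. From (3.2), (3.4) and (3.12),

$$
t\le2\tau,\qquad \sum_jw_j\le\gamma,\qquad w_0\le1,\qquad H_jg_j\le4\delta\quad(j\ge2).
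$$

Also $t/\epsilon\le2\delta$, so (3.6) and $u\le1$ give $u\le2(\epsilon+\gamma)$.

For $j<r$, (3.5) shows that $H_jp_j$ is at most $Hp_r=t/\epsilon+2u$. It is also at most $H_{r-1}p_{r-1}=HV_r\le Hq_r=1$. Together with $g_j\le p_j$, these facts give

$$
\begin{aligned}
p_j&\le6(\epsilon+\gamma)/H_j\quad(0\le j<r),&\qquad p_r&\le2\tau H+4(\epsilon+\gamma)/H,\\
g_j&\le4\gamma/H_j\quad(2\le j<r),&\qquad g_r&\le2\tau H+4\gamma/H.
\end{aligned}
$$

For $1\le j<r$, the second identity in (3.5) and $H_{j+1}=2H_j^2$ then give

$$
f_j\le q_j=H_j\Big(\epsilon+\sum_{i>j}\frac{g_i+w_i}{H_i}\Big)\le(\epsilon+2\tau)H_j+\gamma/H_j.
$$

The remaining variables satisfy $q_0=p_0$, $g_1\le p_1$ and $f_r\le q_r=\epsilon H$.

Compare these bounds with the coordinates of the three points. In the bound for $x_i$, the term free of $\tau$ and $\gamma$ is $O(x_i^*)$, the term in $\tau$ is $O(\tau\bar x_i)$, and the term in $\gamma$ is $O(r^2K\gamma\hat x_i)$. Hence $x\le O(r^2K)\,\psi(\delta)$. $\square$

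We can now state the main result.

**Theorem.** Let $W\ge1$, $\beta\ge0$ and $K\ge(r+1)(1+\beta)$. Put

$$
\Gamma=\begin{cases}15(1+\beta)&\text{if }\ell\ge16W^2r(r+1)^2,\\ 5(19W^2)^r(1+\beta)&\text{otherwise.}\end{cases}
$$

1. Every $(\beta,W)$-run on (3.1)–(3.2) with $z^0\le-1$ satisfies
$$c_1^Tx^k\ge\tfrac14\Gamma^{-2k-2}\qquad\text{and}\qquad z^*-z^k\ge\tfrac12\Gamma^{-k}$$
whenever $k+1\le(2^{r+1}-5)/\log_2\Gamma$. In this range both errors exceed $2^{-L}$.

2. For every $\mathcal M\ge H^2$, the algorithm of [2], applied to (LPM) from any centered pair, finds the solution of (LP2) in $O(n^{3/2}\log(nK))$ iterations.

*Proof.* Part 2 follows from Lemma 3.5.

For part 1, take $\eta=1/r$ in the first case and $\eta=18W^2$ in the second. Then (3.10) holds and $5\kappa^r(1+\beta)\le\Gamma$.

Weak duality gives $z^k\le z^*<0$. By (R1) and $t\le u$,

$$
K\sum_jw_j^k+|z^k|\le(1+\beta)u^k .
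$$

So every iterate satisfies (3.3) and $u^k\ge|z^k|/(1+\beta)$. By Lemma 3.4, a solution that is $W$-local at $x^k$ has value at most $-|z^k|/\Gamma$. Induction with (R2) yields $|z^k|\ge\Gamma^{-k}$ and $u^k\ge\Gamma^{-k-1}$.

The stated range of $k$ is exactly the range in which $\Gamma^{-k-1}\ge8\epsilon$. There Lemma 3.1(c) gives $t^k\ge(u^k)^2/4$, and

$$
z^*-z^k\ge\Gamma^{-k}-4\epsilon/3\ge\Gamma^{-k}/2.
$$

Both errors exceed $\epsilon^2$. The coefficients in (3.2) alone occupy at least $\log_2(1/\epsilon^2)$ bits, so $\epsilon^2\ge2^{-L}$. $\square$

## 4. Further Remarks

**The exponential separation.** Take $\ell=1$, so that $n=5r+4$. Let $\beta=4n$ and $K=(r+1)(1+\beta)$. Then $L=\Theta(2^r)$. Start at the analytic center $x^c$ of $P$, with $z^0=-1$.

This start suits both approaches. The vector $(X^c)^{-1}e$ lies in the row space of $A$, so $\sum_i\bar x_i/x_i^c=n$, and hence $c_1^Tx^c\ge1/(2n)$. By (3.4), the multiple (2.2) that the method of [17] would use is at most $4n$. On the other hand, $x^c$ and $c_2+\mathcal Mc_1+a(X^c)^{-1}e$ form a centered pair for (LPM) when $a$ is large.

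From this one primal point, the big $\mathcal M$ method takes $O(n^{3/2}\log n)$ iterations, while every $(4n,W)$-run takes

$$
\Omega\!\left(\frac{2^{n/5}}{n\log(2W)}\right)
$$

iterations to reach accuracy $2^{-L}$. This is exponential even if $W=2^{\mathrm{poly}(n)}$.

**The dependence on $L$.** Fix $W\ge1$ and $\beta\ge2$. Take $\ell=\lceil16W^2r(r+1)^2\rceil$ and $K=\lceil(r+1)(1+\beta)\rceil$. Then $n=\Theta(r^4)$ and $L=\Theta(2^r)$, and the theorem gives $\Omega(L)$ iterations.

The next proposition shows that (R1) and (R2) alone force no more than this. On our programs its hypotheses hold for $x^0=(3\bar x+x^c)/4$ and $z^0=-1$. It is only an existence statement, since each of its iterates nearly solves another LP. The argument adapts Radzik's analysis of Newton's method [14].

**Proposition 4.1.** Let $P$ be bounded and (LP2) feasible. Suppose that $x^0\in P$ is positive, $t^0=c_1^Tx^0>0$, $z^0<z^*$ and $c_2^Tx^0-z^0\le(\beta-1)t^0$. Then some $(\beta,1)$-run from $(x^0,z^0)$ satisfies

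$$
c_1^Tx^k\le4\,(2/3)^k\sqrt{t^0(z^*-z^0)}\qquad(k\ge1).
$$

*Proof.* Let $v(x)=(c_2-\beta c_1)^Tx$ and $z^1=z^0$. Given $z^k\in[z^0,z^*)$, consider

$$
F_k=\min\{c_1^Tx:\ x\in P,\ v(x)\le z^k\}.
$$

Then $F_k>0$, and $x^0$ is strictly feasible for this program. Choose $x^k$ on its central path, far enough along that $c_1^Tx^k\le2F_k$ and the dual value is at least $3F_k/4$. Rule (R1) holds at $x^k$. For some $\mu,\xi>0$ and some $y$,

$$
\mu(X^k)^{-1}e=c_1+\xi(c_2-\beta c_1)-A^Ty,\qquad b^Ty-\xi z^k\ge3F_k/4 .
$$

Division by $\xi$ gives a solution of (LD2) that is $1$-local at $x^k$. Let $z^{k+1}=b^Ty/\xi$ be its value. Its slack is positive and $0\notin P$, so $z^{k+1}<z^*$.

Put $D_k=z^{k+1}-z^k>0$. Every $x\in P$ with $v(x)\le z^{k+1}$ satisfies

$$
c_1^Tx\ge\xi\,(z^{k+1}-v(x))\ge\frac{3F_k}{4D_k}\,(z^{k+1}-v(x)). \tag{4.1}
$$

Applying (4.1) for $k+1$ to a minimizer defining $F_k$ gives

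$$
F_k\ge\frac34F_{k+1}\frac{D_k+D_{k+1}}{D_{k+1}}\ge\frac32F_{k+1}\sqrt{D_k/D_{k+1}}.
$$

Thus $F_{k+1}^2/D_{k+1}\le(4/9)F_k^2/D_k$. Applying (4.1) for $k=1$ to $x^0$ gives $F_1/D_1\le4/3$. The result follows from $F_1\le t^0$ and $D_k\le z^*-z^0$. $\square$

**The potential function of [17].** Besides balance, Section 3 of [17] asserts a decrease of $1/20$ per iteration in

$$
\phi(x,s_1)=\rho\ln(x^Ts_1)-\sum_{i=1}^n\ln\big(x_i(s_1)_i\big),\qquad\rho=n+\sqrt n,
$$

where $s_1=c_1-A^Ty>0$ is a dual slack for (LP1). The two assertions conflict. Balance drives $x$ toward the optimal face of (LP2), while this potential keeps $x$ away from it.

**Proposition 4.2.** Let $n\ge3$, $P=\{x\ge0:e^Tx=n\}$, $c_1^Tx=x_n$ and $c_2^Tx=x_2+\dots+x_{n-1}$. Start with $x^0=e$, $s_1^0=(1,\dots,1,2)^T$ and $z^0=-1$, so that (2.2) gives $\beta=n-1$. Let $n\le\rho<2n-2$. If a positive $x\in P$ satisfies (R1) with a valid lower bound, and $\phi(x,s_1)\le\phi(x^0,s_1^0)$ for some $s_1=c_1-A^Ty>0$, then

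$$
x_n\ge\big(12\,n^{\rho-n+2}\big)^{-1/(2n-2-\rho)}.
$$

*Proof.* Write $t=x_n$. Since $z^*=0$, (R1) gives $c_2^Tx\le(n-1)t$. By the arithmetic-geometric mean inequality,

$$
\prod_ix_i\le nt\Big(\frac{(n-1)t}{n-2}\Big)^{n-2}\le3nt^{n-1}.
$$

We have $s_1=(a,\dots,a,1+a)^T$ for some $a>0$. The number $x^Ts_1=t+na$ is at least each of $na$, $t$ and $(1+a)t$. Therefore

$$
\exp\phi(x,s_1)\ge\frac{(t+na)^\rho}{3nt^{n-1}a^{n-1}(1+a)}\ge\frac13n^{n-2}t^{\rho-2n+2}.
$$

Finally, $\exp\phi(x^0,s_1^0)=(n+1)^\rho/2\le4n^\rho$. Comparing the two bounds proves the claim. $\square$

This example satisfies assumptions (A1) and (A2) of [17]. For $\rho=n+\sqrt n$ the bound tends to $1$ as $n$ grows, and at $n=100$ it already exceeds $1/2$. Iterates with the asserted properties therefore cannot even halve the infeasibility, so the theorem in Section 3 of [17] does not hold as stated. The gap is in the proof of its Lemma 3.3, where the term containing $y^{k+1}$ in equation (13) is dropped when $\bar y$ is declared dual feasible. The abstract of [17] mentions a further exit to a separate Phase II, but the algorithm described there does not contain one.
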